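\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sorting through friends}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a dynamic marriage market in which singles meet directly, or because a couple introduces a friend of the husband to a friend of the wife. We solve the large-market steady state for all friendship networks in which the number of friends grows while differences between friends, in traits and popularity, vanish. Marriages follow a Bose--Einstein matching function. As direct meetings become rare, it converges to Becker's frictionless assignment, although nobody optimizes or makes transfers. In a symmetric market with at least three traits and frequent introductions, online dating below a critical rate displaces marriages through friends exactly one for one. If socialization in that market is chosen and cheap, the arrival of online dating lowers the marriage rate and welfare in the equilibrium with the most socialization.
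\end{abstract}

\section{Introduction}

Economists have two main accounts of who marries whom. In \cite{becker} and \cite{shapley}, everybody can reach everybody, transfers clear the market, and couples are sorted so as to maximize total surplus. The slightest complementarity between the spouses' traits then produces perfect sorting. In search models such as \cite{shimer}, partners are drawn at random and sorting is blurred.

Neither account describes the way American couples most often met until recently, which is through friends \citep{rosenfeld}. \cite{bm} brought this channel into the theory of marriage. In their model, married people hand dates they do not need to single friends, and online dating can reduce such introductions by weakening the incentive to socialize. Their market lasts one period and has two levels of education. They point to repeated search, bargaining within the household and horizontal traits as subjects for further work.

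Our goal is to determine who marries whom, and how many people marry, when introductions are repeated over time. We keep their assumption that friends are of the same gender. A marriage is then the only lasting tie between a group of men and a group of women, and we let introductions run through this tie: from time to time, a couple introduces one of his friends to one of hers. Singles also meet directly, for instance online. Two singles who meet marry with a probability that depends on their traits, and couples divorce at a constant rate. The new feature is that marriages give rise to further marriages.

Our main result, Theorem \ref{thm:main}, characterizes the stationary state of this process in a large population. It requires that the number of friends grow, however slowly, that friends be about equally popular, and that the average difference in traits between friends vanish. The networks are otherwise arbitrary, and their architecture drops out. The distribution of couples over traits $(x,y)$ has a part with density
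\[
\frac{\alpha(x,y)}{e^{U(x)+V(y)-\Phi(x,y)}-1},
\]
and possibly a second part concentrated where $U(x)+V(y)=\Phi(x,y)$. Here $\Phi$ is, up to a constant, the logarithm of the probability that a meeting leads to marriage, and $\alpha$ measures direct meetings relative to introductions. The terms $e^{-U}$ and $e^{-V}$ are the shares of single men and women. The first part is the Bose--Einstein distribution of statistical physics. The second part is an optimal assignment in the sense of Becker.

We first apply the result to a symmetric market with at least three horizontal traits and frequent introductions. Below a critical rate of direct meetings, the marriage rate does not depend on that rate at all. Each additional couple that meets online replaces one that would have met through friends, even though the network is fixed. When socialization is a choice and is cheap, the behavioral response is therefore the only effect left. In the equilibrium with the most socialization, and at low rates of direct meetings, online dating reduces both marriages and welfare.

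We then turn to general traits. As direct meetings become rare, the whole market converges to Becker's frictionless outcome. Suppose further that complementarities are bilinear, traits have bounded densities, and introductions can sustain themselves. Then a positive share of couples is exactly sorted, at some positive rate of direct meetings, if and only if there are at least three independent dimensions of complementarity. Finally, with exponentially distributed match quality, the convergence to an optimal assignment survives when singles can turn partners down and spouses bargain.

This paper is related to the literature on job contacts \citep{caj,gm}, on which \cite{bm} build. There, a contact relays an offer that comes from outside the network, so matches do not reproduce. \cite{ho} study stable marriages on a fixed random graph and show that a few online ties can raise intermarriage sharply. \cite{adachi} and \cite{ln} ask when search leads to stable matchings as frictions vanish. In our limit, the rates of introduction and divorce stay fixed. The matching functions of \cite{dagsvik}, \cite{choo}, \cite{menzel} and \cite{ms} are products of powers of the numbers of singles, and have no exactly sorted part when gains from marriage are finite.

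Several mathematical ideas come from elsewhere. Concentration of mass on the fittest types, known as condensation, appears in \cite{kingman} and \cite{bb}. The novelty here is that fitness is set by competition on two sides of a market. Our steady-state equations are a variant of those of regularized optimal transport, for which \cite{tg} prove duality and show that singular parts lie on cyclically monotone sets. Our contribution is to derive them from decentralized introductions on general networks. The proof combines a differential-equation approximation in the spirit of \cite{kurtz} with a logarithmic Lyapunov function of the kind used in ecology \citep{goh}.

Section \ref{sec:facts} recalls the evidence behind our assumptions, and Section \ref{sec:model} sets up the model. Section \ref{sec:main} states the main theorem. Section \ref{sec:sym} treats the symmetric market and Section \ref{sec:gen} general traits. Section \ref{sec:conc} offers closing remarks, and the Appendix contains the proofs.

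\section{Some stylized facts}\label{sec:facts}

We use no new data, but four findings guide the analysis. First, online dating has displaced friends. Among heterosexual couples in the US it overtook them around 2013 \citep{rosenfeld}, and the number of couples who met through acquaintances also fell in absolute terms \citep{bm}.

Second, it is unclear that easier meetings have produced more marriages. \cite{bellou} finds that broadband raised marriage rates, whereas \cite{efy} estimate that mobile dating lowered them.

Third, friends resemble each other in age, education, race and religion \citep{mcpherson}. Fourth, spouses sort on several distinct dimensions, which cannot be reduced to one index of attractiveness \citep{dg}. We shall see that idealized versions of the last two facts can account for the first two.

\section{The model}\label{sec:model}

\subsection{Marriage formation}

Time is continuous. There are $n$ men with traits $x_i\in X$ and $n$ women with traits $y_j\in Y$, where $X$ and $Y$ are compact metric spaces. As $n\to\infty$, the empirical distributions of traits converge weakly to probability measures $P$ and $Q$ with full support. We write $\lambda=P\otimes Q$.

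Man $i$ and woman $j$ meet directly at rate $a\,\omega(x_i,y_j)/n$. The function $\omega$ is continuous and positive, with $\int\omega\,d\lambda=1$. It allows direct meetings to be biased, for example towards similar people. Online dating is an increase in $a$.

If two people meet and both are single, they marry with probability $p(x_i,y_j)$, where $p:X\times Y\to(0,1]$ is continuous. We take $p$ as given until Section \ref{sec:barg}. Each couple divorces at rate $d>0$.

\subsection{Meetings through friends}

There is a fixed undirected network of friendships among men, and another among women. At rate $b>0$, each married couple arranges a meeting between a friend of the husband and a friend of the wife, chosen independently and uniformly. Nothing happens if either of the two is already married, or if one spouse has no friends.

Let $K_{ii'}$ be the probability that man $i'$ brings man $i$. It is one over the number of friends of $i'$ if the two are friends, and zero otherwise. Define $L_{jj'}$ in the same way for women.

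\subsection{Friendship networks}

\begin{assumption}\label{ass}
As $n\to\infty$, the men's network satisfies the following conditions, and so does the women's.
\begin{enumerate}
\item[(i)] Many friends: for every $k$, the share of men with at most $k$ friends tends to zero.
\item[(ii)] Similar popularity: $\frac1n\sum_i\big|\sum_{i'}K_{ii'}-1\big|\to0$.
\item[(iii)] Similar traits: $\frac1n\sum_{i,i'}K_{ii'}\dist(x_i,x_{i'})\to0$.
\end{enumerate}
\end{assumption}

Condition (ii) holds exactly in every regular network. The networks may be unions of cliques, or lattices, or have no short cycles. No relation is imposed between the speeds of the three limits. Condition (iii) concerns people of the same gender only, so it builds in no resemblance between spouses.

\subsection{Steady states}

The set of marriages, each labelled by how the spouses met, is a finite Markov chain. The state in which all are single can be reached from any other, so there is a unique stationary distribution. Draw the marriages from this distribution and let
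\[
\mu_n=\frac1n\sum_{(i,j)\text{ married}}\delta_{(x_i,y_j)}.
\]
To describe the limit of $\mu_n$, define
\[
\Phi=\log\frac{bp}{d},\qquad \alpha=\frac ab\,\omega .
\]
A \emph{steady state} consists of continuous shares of singles $u:X\to(0,1]$ and $v:Y\to(0,1]$, and of a measure $\mu$ on $X\times Y$ with marginals $(1-u)P$ and $(1-v)Q$. Writing
\begin{equation}\label{eq:w}
U=-\log u,\qquad V=-\log v,\qquad w(x,y)=e^{\Phi(x,y)-U(x)-V(y)},
\end{equation}
we require
\begin{equation}\label{eq:ss}
\mu=w\,(\alpha\lambda+\mu)\qquad\text{and}\qquad w\le1.
\end{equation}

The number $w=bpuv/d$ counts the marriages that a couple brings about before it divorces, if the spouses' friends share their traits. The equation says that the stock of couples is made of those who met directly, $\alpha w\lambda$, and those who met through friends, $w\mu$. The inequality says that no kind of couple multiplies without bound. It follows from the equation when $a>0$.

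\section{The matching function with friends}\label{sec:main}

We begin by solving the steady-state equations.

\begin{proposition}\label{prop:ss}
For every $a\ge0$ a steady state exists, and $u$ and $v$ are unique. If $a>0$, every steady state has the form
\begin{equation}\label{eq:be}
\mu=\frac{\alpha}{e^{U+V-\Phi}-1}\,\lambda+\sigma,
\end{equation}
where the measure $\sigma$ is concentrated on the $\lambda$-null set $\{U+V=\Phi\}$. The marginals of $\sigma$ are unique, and $\sigma=0$ when $a$ is large enough.
\end{proposition}

We call $\sigma$ the \emph{sorted part} of the market. We have $U+V\ge\Phi$ everywhere, with equality on the support of $\sigma$. These are the stability conditions of a frictionless market with transfers and surplus $\Phi$. In particular, $\sigma$ maximizes $\int\Phi\,d\sigma$ among all pairings of the same people.

Our main result is that these equations describe the market on every admissible sequence of networks.

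\begin{theorem}\label{thm:main}
Let $a>0$ and let Assumption \ref{ass} hold. Then the distance from $\mu_n$ to the set of steady-state measures \eqref{eq:be} tends to zero in probability, in any metric for weak convergence. Moreover, the expectation of the part of $\mu_n$ formed by couples who met directly converges weakly to $\alpha w\lambda$.
\end{theorem}

The difficulty is that people with the same traits need not mix. A network can split into many separate circles, each married into a few circles of the other gender. The aggregate distribution of couples then does not follow a closed law of motion. The proof shows that competition evens out the shares of singles across these circles in the long run.

It is useful to compare \eqref{eq:be} with a market without friends. There, flows balance when $\mu=(a/d)\,\omega p\,uv\,\lambda$, which is the functional form of \cite{dagsvik} and \cite{menzel}. The odds ratios of $\mu$ are those of $\omega p$, whatever the meeting rate. With friends, the density in \eqref{eq:be} equals $\alpha(w+w^2+w^3+\cdots)$. The successive terms count couples who met directly, couples introduced by those, and so on. Preferences are applied once more in each generation, so small differences in $p$ are compounded.

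The result also shows what can be learned by asking couples how they met. In a steady state, the share of $(x,y)$ couples who met through friends is $w(x,y)$. This share has the odds ratios of $p$, whatever the bias $\omega$. The model thus separates preferences from meeting opportunities, which enter only as a product in the market without friends.

\section{A symmetric market}\label{sec:sym}

We first consider a market in which all individuals have the same prospects. Traits are uniform on the torus $X=Y=\mathbb R^k/\mathbb Z^k$, direct meetings are unbiased ($\omega=1$), and $p(x,y)=\pi(x-y)$, where $\pi$ has a unique maximum at $0$. Let $\bar\pi=\int\pi(z)\,dz$. Throughout this section we assume
\begin{equation}\label{eq:I}
I=\int\frac{\pi(z)}{\pi(0)-\pi(z)}\,dz<\infty .
\end{equation}
If $\pi$ is smooth near $0$ with a nonsingular Hessian, \eqref{eq:I} holds exactly when $k\ge3$. By uniqueness and translation invariance, $u=v$ is a constant. The marriage rate is $1-u$, and the mass of couples who met through friends is
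\[
q=1-u-a\bar\pi u^2/d .
\]

\subsection{Exogenous friendship network}

\begin{proposition}\label{prop:flat}
In the symmetric market, suppose that $b\pi(0)>d$. Let
\[
u_*=\sqrt{\frac{d}{b\pi(0)}},\qquad a_*=\frac{b(1-u_*)}{I}.
\]
\begin{enumerate}
\item For $a\le a_*$, the marriage rate equals $1-u_*$, and $q$ falls linearly in $a$. A share $1-a/a_*$ of couples have identical traits.
\item For $a>a_*$, the marriage rate is strictly increasing in $a$, and $\sigma=0$.
\end{enumerate}
\end{proposition}

As long as the sorted part exists, the best-matched couples must exactly replace themselves. This requirement fixes the number of singles. An additional direct marriage takes two singles out of the market, which makes introductions less successful, until one marriage through friends has been lost. Displacement therefore needs no change in behavior. This differs from \cite{bm}, where a fixed network delivers more introductions when direct meetings increase.

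The range of full displacement need not be small. At $a=a_*$, the share of couples who met directly is $\bar\pi/(\pi(0)I)$. For $\pi(z)=e^{-\kappa|z|^2}$ we have $I=\sum_{j\ge1}\int\pi^j$, so this share tends to $1/\sum_{j\ge1}j^{-k/2}$ as $\kappa\to\infty$. That is about $38\%$ with three traits and $61\%$ with four.

\subsection{Endogenous friendship network}

Now let each individual choose a permanent investment in socialization, at marginal cost $c>0$. As in \cite{ccz} and \cite{bm}, the number of one's friends is proportional to one's investment, and we work in the large market. If everybody invests $s>0$, the number of pairs that a couple can introduce is proportional to $s^2$, so we set $b=s^2$.

An individual who invests $s'$ instead receives introductions at $s'/s$ times the common rate and takes the steady state as given. The payoff is the long-run share of time spent married, minus $cs'$. An \emph{equilibrium} is an $s>0$ at which $s'=s$ is optimal, and \emph{welfare} is the equilibrium payoff.

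\begin{proposition}\label{prop:soc}
In the symmetric market, suppose that $c\sqrt{d/\pi(0)}<4/27$. There is $\bar a>0$ such that an equilibrium with the largest investment exists for every $a\in[0,\bar a)$. In this equilibrium, socialization, marriages through friends, the total marriage rate and welfare are all strictly decreasing in $a$ on $[0,\bar a)$.
\end{proposition}

To each individual, direct meetings are a real alternative to friends, and so a reason to invest less. For society they add no marriages, by Proposition \ref{prop:flat}. Only the fall in investment remains. It is harmful because each person's friendships also produce introductions for others.

\section{Heterogeneous traits}\label{sec:gen}

We now return to arbitrary $X$, $Y$, $p$ and $\omega$. One feature of the symmetric market carries over at once. If $(x,y)$ is in the support of $\sigma$, then $u(x)v(y)=d/(bp(x,y))$. By \eqref{eq:ss}, this is the largest value that the product can take at any $a$. Hence direct meetings cannot have raised the marriage rates of both $x$ and $y$ above their levels at $a=0$.

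\subsection{Becker's assignment}

Consider the following frictionless market, which we call the \emph{Becker market}. Traits are distributed as $P$ and $Q$, and a couple produces $\Phi(x,y)$, which it can divide freely. Each person has a value of remaining single that is exponential with mean one, independently of traits. An outcome is stable if nobody prefers to be single and no man and woman can both gain by marrying each other.

\begin{proposition}\label{prop:becker}
Let $\mu$ be a steady-state measure.
\begin{enumerate}
\item Every measure $\nu$ with the same marginals as $\mu$ satisfies $\int\Phi\,d\nu\le\int\Phi\,d\mu+a/b$.
\item As $a\to0$, the shares $u$ and $v$ converge uniformly to limits that do not depend on $\omega$. Every limit point of $\mu$ is the distribution of couples in a stable outcome of the Becker market. It has positive mass if and only if $b\max p>d$.
\item If $X,Y\subset\mathbb R$ and $\log p$ is strictly supermodular, every such limit point is perfectly assortative: its support contains no $(x,y)$ and $(x',y')$ with $x<x'$ and $y>y'$.
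\end{enumerate}
\end{proposition}

Scarcity does the work of prices. A type that marries easily has few singles, so introductions to it usually fail, and $U(x)$ acts as its price. A pair of types with $\Phi>U+V$ would block in the Becker market. Here, couples of that kind would more than replace themselves, and they would spread until the inequality disappeared. Direct meetings are needed only to try out each kind of couple.

\subsection{The number of traits}

When does the sorted part survive a positive rate of direct meetings? We answer this for the bilinear specification of complementarities used by \cite{dg}. Let $X\subset\mathbb R^{k_1}$ and $Y\subset\mathbb R^{k_2}$, let $P$ and $Q$ have bounded Lebesgue densities, and let
\begin{equation}\label{eq:bil}
\Phi(x,y)=x^{\top}Ay+g_1(x)+g_2(y),
\end{equation}
with $g_1$ and $g_2$ continuous. The rank $k$ of $A$ counts the independent dimensions of complementarity.

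\begin{proposition}\label{prop:rank}
Consider the market just described, and suppose that $b\max p>d$.
\begin{enumerate}
\item If $k\le2$, then $\sigma=0$ for every $a>0$.
\item If $k\ge3$, then $\sigma\ne0$ for all small $a>0$, and the mass of couples outside $\sigma$ is $O(a)$.
\item If $k=k_2$ and $a>0$, the steady state is unique, and in $\sigma$ the wife's traits are a function of the husband's.
\end{enumerate}
\end{proposition}

A direct marriage at distance $t$ from an optimal pairing starts a line of about $1/t^2$ marriages. In one or two dimensions, $1/t^2$ is not integrable near zero, so such lines can account for any number of couples. In three or more dimensions they account for at most a multiple of $a$. The remaining couples belong to lines that sustain themselves, and these must be exactly sorted.

\subsection{Option values and bargaining}\label{sec:barg}

Finally, we derive $p$ from choices. Individuals discount the future at rate $r>0$, and singles have zero flow payoff. Two singles who meet draw the flow output $f(x,y)+\theta$ of their marriage. Here $f\le0$ is continuous and the match quality $\theta$ is exponential with mean one. They may turn each other down. If they marry, they divide the surplus by Nash bargaining, with weight $\beta\in(0,1)$ for the husband.

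Let $R_1(x)$ and $R_2(y)$ be the flow values of being single, computed at the steady-state rates of the large market. The surplus of a marriage is $(f+\theta-R_1-R_2)/(r+d)$. It is positive with probability
\begin{equation}\label{eq:p}
p=e^{f-R_1-R_2},
\end{equation}
and its mean is then $1/(r+d)$. A single man of type $x$ marries at rate $d(1-u(x))/u(x)$, and similarly for women. Hence
\begin{equation}\label{eq:R}
R_1=\frac{\beta d}{r+d}\,\frac{1-u}{u},\qquad R_2=\frac{(1-\beta)d}{r+d}\,\frac{1-v}{v}.
\end{equation}
A \emph{search equilibrium} is a pair of continuous functions $R_1,R_2\ge0$, together with a steady state for \eqref{eq:p}, such that \eqref{eq:R} holds.

\begin{proposition}\label{prop:barg}
A search equilibrium exists, and $u$, $v$, $R_1$ and $R_2$ are unique. In equilibrium, $\int f\,d\nu\le\int f\,d\mu+a/b$ for every $\nu$ with the same marginals as $\mu$. As $a\to0$, every limit point of $\mu$ maximizes $\int f$ given its marginals. It has positive mass if and only if $be^{\max f}>d$.
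\end{proposition}

Impatience and bargaining power affect how many people of each type marry. They enter $\log p$ only through additive terms, however, so they do not change which pairings of those people are optimal. No supermodularity condition on $f$ is needed.

\section{Conclusions}\label{sec:conc}

When couples introduce their friends, marriages reproduce, and the kinds of marriage that reproduce best take over. With many and similar friends, this selection leads to the matching function \eqref{eq:be} on any network. With few direct meetings it leads to Becker's assignment. In the symmetric market of Section \ref{sec:sym}, online dating first replaces the best-matched couples, and it raises the marriage rate on a fixed network only once they are gone.

Our results have limits. They concern a large market, with $n\to\infty$ taken before $a\to0$. We have not solved the model with a fixed number of friends or with a fixed dispersion of traits among friends. The equilibria of Propositions \ref{prop:soc} and \ref{prop:barg} are defined in the large market. We have also left out friendships across genders. A natural next step is to confront the predicted share $w(x,y)$ with data on how couples met.

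\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A-\arabic{equation}}
\section*{Appendix A: Proofs}

We write $E=U+V-\Phi=-\log w$. The following lemma allows a more general relation between prices and shares of singles, which we need for Proposition \ref{prop:barg}.

\begin{lemma}\label{lem}
Let $G_1,G_2$ be continuous decreasing bijections from $(0,1]$ onto $[0,\infty)$. Define steady states with $U=G_1(u)$ and $V=G_2(v)$ in \eqref{eq:w}. For every $a\ge0$ a steady state exists, and $(u,v)$ is unique. For $a>0$, it has the form \eqref{eq:be} and $\lambda(E=0)=0$. The oscillations of $U$ and $V$ are bounded independently of $a$. As $a\to0$, $(u,v)$ converges uniformly to its value at $a=0$, and the limit points of $\mu$ are steady-state measures for $a=0$.
\end{lemma}

\begin{proof}
\emph{Form.} Equation \eqref{eq:ss} reads $(1-w)\mu=\alpha w\lambda$. Let $a>0$. Restricting the equation to $\{w=1\}$ shows that this set is $\lambda$-null, and restricting it to $\{w<1\}$ gives \eqref{eq:be}. For $a=0$, it says that $\mu$ is concentrated on $\{w=1\}$, and we put $\sigma=\mu$.

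\emph{Uniqueness.} Take two steady states, one of them marked with primes. By the conditions on the marginals,
\[
\int(E-E')\,d(\mu-\mu')=\int(U-U')(u'-u)\,dP+\int(V-V')(v'-v)\,dQ .
\]
By continuity and full support, the right side is positive unless $(u,v)=(u',v')$. The left side equals
\[
\int\alpha\,(E-E')\Big(\frac1{e^E-1}-\frac1{e^{E'}-1}\Big)d\lambda-\int E'\,d\sigma-\int E\,d\sigma'\le0,
\]
where the first term is absent if $a=0$. So $(u,v)=(u',v')$.

\emph{Existence with finite supports and $a>0$.} For $l=1,2$, let $H_l$ have derivative $1-G_l^{-1}(t)$ for $t\ge0$ and $t$ for $t<0$. Then $H_l(t)\to\infty$ as $|t|\to\infty$. On the set $\{U+V>\Phi\}$, minimize
\[
\int H_1(U)\,dP+\int H_2(V)\,dQ-\int\alpha\log\big(1-e^{\Phi-U-V}\big)\,d\lambda .
\]
This function tends to infinity at the boundary and at infinity, so it has an interior minimizer. There,
\begin{equation}\label{eq:foc}
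H_1'(U(x))=\int\frac{\alpha w}{1-w}(x,y)\,Q(dy),
\end{equation}
and likewise for $V$. Thus $U,V>0$, the left side of \eqref{eq:foc} is $1-u(x)$, and we have a steady state.

\emph{Bounds.} Consider the continuous pseudometric
\[
\Delta(x,x')=\max_y|\Phi(x,y)-\Phi(x',y)|+\max_y|\log\omega(x,y)-\log\omega(x',y)| .
\]
If $U(x)-U(x')>\Delta(x,x')$, then both $w$ and $\alpha w$ are smaller at $x$ than at $x'$, for every $y$. By \eqref{eq:foc} this gives $U(x)<U(x')$, a contradiction. Next, if $U(x)>\max\Phi+\log(1+2\max\alpha)$, the right side of \eqref{eq:foc} is below $1/2$, so $U(x)<G_1(1/2)$. Therefore
\begin{equation}\label{eq:bounds}
\begin{gathered}
|U(x)-U(x')|\le\Delta(x,x'),\\
0\le U\le\max\{G_1(1/2),\ \max\Phi+\log(1+2\max\alpha)\},
\end{gathered}
\end{equation}
and similarly for $V$.

\emph{General existence.} Approximate $P$ and $Q$ weakly by finitely supported measures, and $a$ by positive numbers. Extend each resulting $U$ to $X$ by $\min_{x'}[U(x')+\Delta(x,x')]$, and similarly for $V$. By the Arzel\`a--Ascoli theorem and weak compactness, along a subsequence $U$ and $V$ converge uniformly and $\mu$ converges weakly. The marginal conditions and the equation $(1-w)\mu=\alpha w\lambda$ pass to the limit. So do $w\le1$ and \eqref{eq:bounds}, because by full support every point is a limit of points of the finite supports. Given \eqref{eq:bounds}, the same compactness argument applies as $a\to0$. Together with uniqueness, it proves the last claim.
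\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ss}]
Apply Lemma \ref{lem} with $G_1=G_2=-\log$. The marginals of $\sigma$ are determined by $u$, $v$ and \eqref{eq:be}. Since $\int\alpha w\,d\lambda\le1$, we have $\min w\le b/a$. The oscillation of $\log w$ is bounded independently of $a$, so $\max w<1$ for large $a$. Then $\sigma=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose the unit of time so that $d=1$, which changes neither $\Phi$ nor $\alpha$. Fix a steady state $(u,v,\mu)$. We identify a function on $X\times Y$ with the matrix of its values at $(x_i,y_j)$, and we write $u_i=u(x_i)$ and $v_j=v(y_j)$. For an $n\times n$ matrix $h$, let
\[
\av{h}=n^{-2}\sum_{i,j}h_{ij},\qquad \|h\|=\av{|h|}.
\]
Products and functions of matrices are entrywise, except for products with the network matrices. Constants $C$ may change from line to line. They depend only on the primitives, unless a subscript indicates otherwise.

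\medskip\noindent\textbf{Step 1: Balancing the networks.}
We claim that there are numbers $\eta_n\to0$ and doubly stochastic matrices $\tilde K,\tilde L$, with entries at most $\eta_n$, such that
\begin{equation}\label{eq:bal}
\frac1n\sum_{i,i'}|K_{ii'}-\tilde K_{ii'}|+\frac1n\sum_{j,j'}|L_{jj'}-\tilde L_{jj'}|\le\eta_n .
\end{equation}
By Assumption \ref{ass}(i), there is $k_n\to\infty$ such that only $o(n)$ men have at most $k_n$ friends. Set their columns of $K$ to zero. Divide each row whose sum exceeds one by that sum, and multiply the matrix by $1-n^{-1/2}$. By (i) and (ii), these operations remove mass $o(n)$. All row and column sums are now at most one, and the total mass is $n-\delta$ with $\sqrt n\le\delta=o(n)$.

Now add to entry $(i,i')$ the product of the deficits of row $i$ and column $i'$, divided by $\delta$. The result $\tilde K$ is doubly stochastic, with entries at most $1/k_n+n^{-1/2}$. The same construction gives $\tilde L$. Note that $\eta_n\ge1/n$. Since $X$ and $Y$ are bounded, $\tilde K$ and $\tilde L$ still satisfy (iii).

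Define $\cK m=\tilde Km\tilde L^{\top}$. This operator and its adjoint $\cK^*$ both preserve nonnegativity and constants. Let
\[
\hat u_i=1-\frac1n\sum_jm_{ij},\qquad \hat v_j=1-\frac1n\sum_im_{ij},\qquad
\cC=\{m\ge0:\ \hat u\ge0,\ \hat v\ge0\}.
\]
For every continuous $\varphi$ on $X\times Y$,
\begin{equation}\label{eq:hom}
\sup_{m\in\cC}\av{m\,|\cK^*\varphi-\varphi|}\to0
\qquad\text{and}\qquad
\av{(\cK^*\varphi-\varphi)^2}\to0 .
\end{equation}
Indeed, for each $\tau>0$, uniform continuity gives
\[
|\varphi_{ij}-\varphi_{i'j'}|\le\tau+C_{\varphi,\tau}\,[\dist(x_i,x_{i'})+\dist(y_j,y_{j'})].
\]
The row and column averages of $m\in\cC$ are at most one, so (iii) yields the first limit. The second follows by taking $m\equiv1$, since $\varphi$ is bounded.

\medskip\noindent\textbf{Step 2: A differential equation.}
Represent a set of marriages by the matrix $m\in\cC$ with $m_{ij}=n$ if $i$ and $j$ are married, and $m_{ij}=0$ otherwise. Then $\hat u$ and $\hat v$ indicate who is single, and $\av{\varphi m}=\int\varphi\,d\mu_n$. Define
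\[
B_{ij}(m)=e^{\Phi_{ij}}\,\hat u_i\hat v_j\,(\alpha+\cK m)_{ij},\qquad F(m)=B(m)-m .
\]
The chain has jumps of norm $1/n$ and total jump rate at most $Cn$. Its drift is $F(m)$ with $K,L$ in place of $\tilde K,\tilde L$. All four network matrices have column sums at most one, so by \eqref{eq:bal} the drift is within $C\eta_n$ of $F(m)$ in norm.

Let $S_t$ be the flow of $\dot m=F(m)$. The compact convex set $\cC$ is forward invariant. Indeed, on $\cC$ we have $\dot m_{ij}\ge0$ where $m_{ij}=0$, and $\hat u_i$ and $\hat v_j$ have derivative one where they vanish. We claim that the chain $(m_t)$, from any initial state, satisfies
\begin{equation}\label{eq:lln}
\mathbb E\,\big|\av{\varphi\,(m_t-S_t(m_0))}\big|\le C_T\,(\eta_n+n^{-1/2})
\qquad\text{for }t\le T\text{ and }|\varphi|\le1 .
\end{equation}

To see this, let $N=\alpha+\cK m$. For $m\in\cC$, its row and column averages are at most $C$, and its entries are at most $Cn\eta_n$. A perturbation $h$ of $m$ changes $\hat u$ and $\hat v$ by vectors $h^u$ and $h^v$ whose mean absolute values are at most $\|h\|$. Also $\|\cK h\|\le\|h\|$, and every row or column average of $|\cK h|$ is at most $n\eta_n\|h\|$. The derivatives of $B$ are
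\begin{align*}
DB[h]_{ij}&=e^{\Phi_{ij}}\big(h^u_i\hat v_jN_{ij}+\hat u_ih^v_jN_{ij}+\hat u_i\hat v_j(\cK h)_{ij}\big),\\
D^2B[h,h]_{ij}&=2e^{\Phi_{ij}}\big(h^u_ih^v_jN_{ij}+h^u_i\hat v_j(\cK h)_{ij}+\hat u_ih^v_j(\cK h)_{ij}\big).
\end{align*}
Hence $\|DF[h]\|\le C\|h\|$ and $\|D^2F[h,h]\|\le Cn\eta_n\|h\|^2$ on $\cC$. Gronwall's inequality, applied to the first two variational equations, gives for $t\le T$
\[
\|DS_t[h]\|\le C_T\|h\|,\qquad \|D^2S_t[h,h]\|\le C_T\,n\eta_n\|h\|^2 .
\]

Apply Dynkin's formula to $Z_\tau=\av{\varphi\,S_{t-\tau}(m_\tau)}$ for $0\le\tau\le t$. We have $\partial_\tau S_{t-\tau}(m)=-DS_{t-\tau}(m)[F(m)]$. This cancels the first-order effect of the jumps, up to $C_T\eta_n$. Each jump leaves a Taylor remainder of at most $C_T\eta_n/n$, so the drift of $Z$ is at most $C_T\eta_n$ in absolute value. The jumps of $Z$ are at most $C_T/n$, so its martingale part has variance at most $C_T/n$. Since $Z_t-Z_0=\av{\varphi\,(m_t-S_t(m_0))}$, this proves \eqref{eq:lln}.

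\medskip\noindent\textbf{Step 3: A continuous approximation of $\mu$.}
Fix $\varepsilon\in(0,1)$. Take a finite continuous partition of unity $(\chi_l)$ on $X$, made of nonzero functions whose supports have diameter at most $\varepsilon$. Put
\[
J(x,x')=\sum_l\frac{\chi_l(x)\chi_l(x')}{\int\chi_l\,dP}.
\]
This symmetric Markov kernel is a contraction of $L^1(P)$. As $\varepsilon\to0$, it converges to the identity on continuous functions, and hence strongly on $L^1(P)$. Define $J'$ on $Y$ in the same way, and let
\[
\sigma_\varepsilon(x,y)=\int J(x,x')J'(y,y')\,\sigma(dx',dy').
\]
Then $\sigma_\varepsilon\lambda\to\sigma$ weakly. The marginals of $\sigma$ have densities at most one, and those of $\sigma_\varepsilon\lambda$ converge to them in $L^1$. Now set
\[
w_\varepsilon=\min\{w,1-\varepsilon\},\qquad \rho_0=\frac{\alpha w}{1-w_\varepsilon},\qquad
\rho=\rho_0+\sigma_\varepsilon,\qquad \gamma=\rho-\alpha w=w_\varepsilon\rho_0+\sigma_\varepsilon .
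\]
These functions are continuous and positive. By monotone convergence for $\rho_0$, and because $w=1$ on the support of $\sigma$, as $\varepsilon\to0$ we have
\begin{equation}\label{eq:approx}
\int\rho\,dQ\to1-u\text{ in }L^1(P),\qquad \int\rho\,dP\to1-v\text{ in }L^1(Q),\qquad \int\sigma_\varepsilon\log w\,d\lambda\to0 .
\end{equation}

\medskip\noindent\textbf{Step 4: A Lyapunov function.}
In this step $m=m(t)$ is any solution of $\dot m=F(m)$ in $\cC$. We have $d\hat u_i/dt\ge1-C\hat u_i$, and similarly for $\hat v_j$. So $\hat u_i,\hat v_j\ge1/C$ for $t\ge1$. Because $a>0$, it follows that $\dot m_{ij}\ge1/C-m_{ij}$ for $t\ge1$, and so $m_{ij}\ge1/C$ for $t\ge2$. As $\av m\le1$, we obtain
\begin{equation}\label{eq:log}
\av{(\log m)^2}\le C\qquad(t\ge2).
\end{equation}
From now on $t\ge2$. We write $\err$ for any term that tends to zero when first $n\to\infty$ and then $\varepsilon\to0$, uniformly in $t\ge2$ and in the solution.

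Let $z_{ij}=\log(\hat u_i/u_i)+\log(\hat v_j/v_j)$. Both logarithms are bounded by $C$ in absolute value, and
\[
B=e^z\,w\,(\alpha+\cK m).
\]
Define
\[
\Lambda=\av{m-\rho\log m}+\frac1n\sum_i\Big(\hat u_i\log\frac{\hat u_i}{u_i}-\hat u_i\Big)+\frac1n\sum_j\Big(\hat v_j\log\frac{\hat v_j}{v_j}-\hat v_j\Big).
\]
By \eqref{eq:log}, $|\Lambda|\le C_\varepsilon$. The two sums together have derivative $-\av{\dot mz}$, so
\begin{equation}\label{eq:dL}
\dot\Lambda=\av{B-m-Bz}+\av{mz}-\av{\rho\,(B/m-1)} .
\end{equation}

For the first term, $1-z\le e^{-z}$ gives $B-Bz\le w(\alpha+\cK m)$. By \eqref{eq:hom}, $\av{w\,\cK m}=\av{wm}+\err$. Moreover $0\le w-w_\varepsilon\le\varepsilon$. Therefore
\begin{equation}\label{eq:one}
\av{B-m-Bz}\le\av{\alpha w-(1-w_\varepsilon)m}+\err=\av{\alpha w\,(1-m/\rho_0)}+\err .
\end{equation}

For the last term of \eqref{eq:dL}, we start from
\[
\frac Bm-1\ge\log\frac Bm=z+\log\frac{w(\alpha+\cK m)}{\rho}+\log\frac\rho m .
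\]
The ratio $w(\alpha+\cK m)/\rho$ is the average of $1$ and $w\,\cK m/\gamma$, with weights $\alpha w/\rho$ and $\gamma/\rho$. By concavity of the logarithm and $\rho=\alpha w+\gamma$,
\begin{align*}
\rho\Big(\frac Bm-1\Big)&\ge\rho z+\gamma\log\frac{w\,\cK m}{\gamma}+\rho\log\frac\rho m\\
&=\rho z+\alpha w\log\frac\rho m+\gamma\log\frac{\cK m}{m}+\gamma\log\frac{w\rho}{\gamma}.
\end{align*}
We bound the last two terms from below. Jensen's inequality gives $\log\cK m\ge\cK\log m$. So, by the Cauchy--Schwarz inequality, \eqref{eq:hom} and \eqref{eq:log},
\[
\av{\gamma\log\frac{\cK m}m}\ge\av{(\cK^*\gamma-\gamma)\log m}=\err .
\]
The ratio $w\rho/\gamma$ is the average of $w/w_\varepsilon\ge1$ and $w$, with weights $w_\varepsilon\rho_0/\gamma$ and $\sigma_\varepsilon/\gamma$. So, by concavity and \eqref{eq:approx},
\[
\av{\gamma\log\frac{w\rho}\gamma}\ge\av{\sigma_\varepsilon\log w}=\err .
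\]
Since $\rho\ge\rho_0$, we conclude that
\begin{equation}\label{eq:two}
\av{\rho\,(B/m-1)}\ge\av{\rho z}-\av{\alpha w\log(m/\rho_0)}+\err .
\end{equation}

Substituting \eqref{eq:one} and \eqref{eq:two} into \eqref{eq:dL} gives
\begin{equation}\label{eq:three}
\dot\Lambda\le-\av{(\rho-m)z}-\av{\alpha w\Big(\frac m{\rho_0}-1-\log\frac m{\rho_0}\Big)}+\err .
\end{equation}
The row averages of $m$ are $1-\hat u_i$. By continuity of $\rho$ and \eqref{eq:approx}, those of $\rho$ differ from $1-u_i$ by $\err$ in mean absolute value. The same holds for columns. Hence
\[
\av{(\rho-m)z}=\frac1n\sum_i(\hat u_i-u_i)\log\frac{\hat u_i}{u_i}+\frac1n\sum_j(\hat v_j-v_j)\log\frac{\hat v_j}{v_j}+\err .
\]
Each summand is at least the corresponding squared difference, because all shares lie in $(0,1]$.

Next, $\tau-1-\log\tau\ge(\sqrt\tau-1)^2$ for $\tau>0$. So the second average in \eqref{eq:three} is at least
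\[
\av{\Big(\sqrt{(1-w_\varepsilon)m}-\sqrt{\alpha w}\Big)^2}\ge\frac1C\,\|(1-w_\varepsilon)m-\alpha w\|^2=\frac1C\,\|(1-w)m-\alpha w\|^2+\err,
\]
where the inequality is Cauchy--Schwarz. Define
\[
\mathcal R(m)=\frac1n\sum_i(\hat u_i-u_i)^2+\frac1n\sum_j(\hat v_j-v_j)^2+\|(1-w)m-\alpha w\|^2 .
\]
We have shown that $\dot\Lambda\le-\mathcal R(m)/C+\err$. Integrate over $[2,T+2]$ and use $|\Lambda|\le C_\varepsilon$. Letting $n\to\infty$, then $T\to\infty$, and finally $\varepsilon\to0$, we get
\begin{equation}\label{eq:avg}
\lim_{T\to\infty}\ \limsup_{n\to\infty}\ \sup_{m\in\cC}\ \frac1T\int_2^{T+2}\mathcal R(S_t(m))\,dt=0 .
\end{equation}

\medskip\noindent\textbf{Step 5: The stationary distribution.}
Let $\ell(m)$ be one of the affine functionals
\[
\av{\varphi\,((1-w)m-\alpha w)},\qquad \frac1n\sum_i\varphi(x_i)(\hat u_i-u_i),\qquad \frac1n\sum_j\varphi(y_j)(\hat v_j-v_j),
\]
with $\varphi$ continuous on the relevant space. Then $|\ell|\le C_\varphi\sqrt{\mathcal R}$, and \eqref{eq:lln} applies to the linear part of $\ell$. Start the chain from its stationary distribution. Then
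\begin{align*}
\mathbb E|\ell(m_0)|&=\frac1T\int_2^{T+2}\mathbb E|\ell(m_t)|\,dt\\
&\le C_{\varphi,T}\,(\eta_n+n^{-1/2})+C_\varphi\Big(\sup_{m\in\cC}\frac1T\int_2^{T+2}\mathcal R(S_t(m))\,dt\Big)^{1/2}.
\end{align*}
By \eqref{eq:avg}, $\mathbb E|\ell(m_0)|\to0$ as $n\to\infty$.

The measures $\mu_n$ lie in the compact metrizable space of measures of mass at most one on $X\times Y$. Use countable dense families of functions $\varphi$. Any subsequential limit in law $\mu_\infty$ then almost surely has marginals $(1-u)P$ and $(1-v)Q$ and satisfies $(1-w)\mu_\infty=\alpha w\lambda$. It is thus almost surely a steady-state measure, which proves the first claim.

Finally, in the stationary chain, the expected inflow and outflow of couples who met directly are equal for each pair $(i,j)$. So the expected integral of $\varphi$ against their part of $\mu_n$ is $\mathbb E\av{\varphi\,\alpha e^\Phi\hat u\hat v}$. We have just shown that the empirical measures of single men and single women converge in probability to $uP$ and $vQ$. Their product converges too, and by boundedness the expectation tends to $\int\varphi\,\alpha w\,d\lambda$.
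\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:flat}]
Let $a\le a_*$ and set $u=v=u_*$. Then $w(x,y)=\pi(x-y)/\pi(0)\le1$, with equality only on the diagonal. The first part of \eqref{eq:be} has uniform marginals and mass $aI/b=(1-u_*)a/a_*$. Let $\sigma$ be uniform on the diagonal, with mass $(1-u_*)(1-a/a_*)$. This is a steady state, and by Proposition \ref{prop:ss} it is the only one. The formula for $q$ is linear and decreasing in $a$ when $u=u_*$.

Let $a>a_*$, and consider the equation
\[
1-u=\frac ab\int\frac{b\pi(z)u^2}{d-b\pi(z)u^2}\,dz .
\]
On $[0,u_*]$, the right side increases continuously from $0$ to $aI/b>1-u_*$. So there is a unique root $u<u_*$, and it is strictly decreasing in $a$. It gives a steady state with $w<1$ everywhere, so $\sigma=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:soc}]
In the steady state with $b=s^2$, a single marries directly at rate $a\bar\pi u$ and through friends at rate $dq/u$. The payoff from investing $s'$ is therefore
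\[
1-\frac{d}{d+a\bar\pi u+(dq/u)(s'/s)}-cs',
\]
which is concave in $s'$. At $s'=s$ the denominator equals $d/u$. So $s$ is an equilibrium if and only if $uq=cs$.

Let $s_0=\sqrt{d/\pi(0)}$. By Proposition \ref{prop:flat}, $u=s_0/s$ whenever
\begin{equation}\label{eq:plateau}
s>s_0\qquad\text{and}\qquad aI\le s(s-s_0).
\end{equation}
For such $s$, the equilibrium condition becomes
\[
\Gamma(u,a):=u^2\big(1-u-a\bar\pi u^2/d\big)=cs_0 .
\]
The function $\Gamma(\cdot,0)$ increases from $0$ to $4/27$ on $[0,2/3]$, so at $a=0$ there is a root $u^0\in(0,2/3)$. Fix $u^1\in(u^0,2/3)$. For small $a$, the derivative $\Gamma_u=u(2-3u-4a\bar\pi u^2/d)$ is positive on $(0,u^1]$. Also $\Gamma_a<0$. By the implicit function theorem, there is $\bar a>0$ such that for $a<\bar a$ the equation has exactly one root $u(a)$ in $(0,u^1]$, and $u'(a)>0$.

After reducing $\bar a$ if needed, $s(a)=s_0/u(a)$ satisfies \eqref{eq:plateau}, so it is an equilibrium. Any larger $s$ also satisfies \eqref{eq:plateau} and has $s_0/s<u(a)$, so it is not an equilibrium.

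Socialization $s_0/u$, marriages through friends $q=cs_0/u^2$ and the marriage rate $1-u$ are strictly decreasing in $u$. Welfare is $1-u-cs_0/u$, whose derivative in $u$ is $-1+q<0$. Since $u'(a)>0$, all four are strictly decreasing in $a$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:becker}]
For part 1, $\Phi\le U+V$ and the equality of marginals give
\[
\int\Phi\,d\nu-\int\Phi\,d\mu\le\int E\,d\mu=\int\frac{\alpha E}{e^E-1}\,d\lambda\le\frac ab ,
\]
where the last integral is absent if $a=0$.

For part 2, Lemma \ref{lem} shows that the limits are steady states for $a=0$, whose definition does not involve $\omega$. In such a state $U+V\ge\Phi$, with equality on the support of $\mu$. In the Becker market, let a man of type $x$ marry and receive $U(x)$ if his value of remaining single is below $U(x)$, and let him stay single otherwise. Treat women in the same way. The married shares are $1-e^{-U}=1-u$ and $1-v$, so these people can be paired according to $\mu$.

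Each couple then divides exactly its output. Each person receives the larger of the price of his or her type and the value of remaining single. So no individual and no pair can block. If $\mu=0$, then $U=V=0$ and hence $\Phi\le0$. Conversely, if $\Phi\le0$, then $u=v=1$ and $\mu=0$ is the steady state. Thus $\mu\neq0$ exactly when $b\max p>d$.

For part 3, two such points would give
\[
\Phi(x,y')+\Phi(x',y)>\Phi(x,y)+\Phi(x',y')=U(x)+V(y)+U(x')+V(y'),
\]
which contradicts $\Phi\le U+V$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rank}]
Write $x^\top Ay=\xi(x)\cdot\zeta(y)$, where $\xi$ and $\zeta$ are linear maps onto $\mathbb R^k$. For $k\ge1$, the laws of $\xi(x)$ and $\zeta(y)$ have bounded densities and compact supports. Define the finite convex function
\[
\psi(\xi)=\max_{y\in Y}\,[\xi\cdot\zeta(y)+g_2(y)-V(y)] .
\]
Since $E\ge0$, we have $U(x)-g_1(x)\ge\psi(\xi(x))$. Equality holds on the compact set $X_0$ of those $x$ with $E(x,y)=0$ for some $y$. For such a pair, the affine function indexed by $y$ supports $\psi$ at $\xi(x)$.

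\emph{Part 1.} Let
\[
T(y)=\int\frac{\alpha(x,y)}{e^{E(x,y)}-1}\,P(dx),
\]
with $1/0=\infty$. By \eqref{eq:be}, $T\le1$ for $Q$-almost every $y$. By Fatou's lemma $T$ is lower semicontinuous, so by full support $T\le1$ everywhere.

Suppose that $\sigma\ne0$. Its first marginal is at most $P$, so $P(X_0)>0$. If $k=0$, then $E(\cdot,y_0)$ vanishes on $X_0$ for any $y_0$ that maximizes $g_2-V$. So $T(y_0)=\infty$, a contradiction.

If $k\in\{1,2\}$, let $\nu$ be the image under $\xi$ of the restriction of $P$ to $X_0$. It is nonzero and absolutely continuous. By Alexandrov's theorem, a finite convex function has a second-order Taylor expansion at almost every point. With Lebesgue's differentiation theorem, this lets us choose $x_0\in X_0$ such that $\psi$ has such an expansion at $\xi_0=\xi(x_0)$, and $\nu(|\xi-\xi_0|\le t)\ge t^k/C$ for small $t$. Take $y_0$ with $E(x_0,y_0)=0$. For $x\in X_0$, the number $E(x,y_0)$ is the gap at $\xi(x)$ between $\psi$ and its tangent plane at $\xi_0$. It is therefore at most $C|\xi(x)-\xi_0|^2$. As $E$ is bounded and $k\le2$,
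\[
T(y_0)\ge\frac1C\int\frac{\nu(d\xi)}{|\xi-\xi_0|^2}=\infty,
\]
again a contradiction. In this part the constants may depend on $a$ and $x_0$.

\emph{Part 2.} We use Minty's change of variables, as \cite{cpt} do for entropic transport. Let $\psi^*$ be the convex conjugate of $\psi$. By the definition of $\psi$, we have $V(y)-g_2(y)\ge\psi^*(\zeta(y))$. Hence
\[
E(x,y)\ge\bar E(\xi(x),\zeta(y)),\qquad\text{where }\bar E(\xi,\zeta)=\psi(\xi)+\psi^*(\zeta)-\xi\cdot\zeta\ge0 .
\]
If $\xi+\zeta=\xi'+\zeta'$, then
\[
\bar E(\xi,\zeta)+\bar E(\xi',\zeta')=\bar E(\xi,\zeta')+\bar E(\xi',\zeta)+|\xi-\xi'|^2\ge|\xi-\xi'|^2 .
\]
So, for each value of $\xi+\zeta$, the points $\xi$ with $\bar E\le t$ form a set of diameter at most $\sqrt{2t}$. By Fubini's theorem, $\lambda(E\le t)\le Ct^{k/2}$, with $C$ independent of $a$. For $k\ge3$ this gives $\int E^{-1}d\lambda\le C$. Since $e^E-1\ge E$, the first part of \eqref{eq:be} has mass $O(a)$. By Proposition \ref{prop:becker}, the mass of $\mu$ has a positive limit as $a\to0$. Hence $\sigma\ne0$ for small $a$.

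\emph{Part 3.} This is the argument of \cite{brenier}. For $P$-almost every $x$, the function $\psi$ is differentiable at $\xi(x)$, and then $E(x,y)=0$ forces $\zeta(y)=\nabla\psi(\xi(x))$. If $k=k_2$, the map $\zeta$ is injective. So $\sigma$ is concentrated on the graph of a function determined by $V$. Its first marginal is unique by Proposition \ref{prop:ss}, and hence so is $\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:barg}]
Let $\tilde\Phi=f+\log(b/d)$, and set
\[
G_1(u)=-\log u+\frac{\beta d}{r+d}\,\frac{1-u}{u},\qquad
G_2(v)=-\log v+\frac{(1-\beta)d}{r+d}\,\frac{1-v}{v}.
\]
These are continuous decreasing bijections from $(0,1]$ onto $[0,\infty)$. Under \eqref{eq:p} and \eqref{eq:R},
\[
w=bpuv/d=e^{\tilde\Phi-G_1(u)-G_2(v)} .
\]
So search equilibria correspond exactly to the steady states of Lemma \ref{lem} for $\tilde\Phi$, $G_1$ and $G_2$. The lemma gives existence, the uniqueness of $u$ and $v$, and hence that of $R_1$ and $R_2$.

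The computation in part 1 of the proof of Proposition \ref{prop:becker} applies with $\tilde\Phi$ in place of $\Phi$. It gives the bound for $f$, since $\mu$ and $\nu$ have the same mass. By Lemma \ref{lem}, limit points as $a\to0$ are steady states for $a=0$, where the bound says that they are optimal. As in part 2 of that proof, they vanish if and only if $\tilde\Phi\le0$, that is, $be^{\max f}\le d$.
\end{proof}

\end{document}
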